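# The Approximate Core of Data Exchange among Heterogeneous Competitors

Claude

*Autonomous unpublished manuscript*

## Abstract

Competing firms can improve their predictions by exchanging data, but when market shares respond smoothly to accuracy, every exchange may be blocked by some coalition. Tang, Song, Ray Chaudhury and Mehta measured this instability for interchangeable firms. We ask: *how unstable can a market of $n$ different firms be?*

For concave predictors, the answer is governed by their *rank* $d$, the number of weighted data totals on which a firm's accuracy depends. (i) With linear predictors, and logit or convex power demand of any sensitivity, a $2$-approximate core always exists, and $2$ is optimal. (ii) With arbitrary firm-specific concave learning curves ($d=1$), an absolute constant suffices under every log-concave demand. (iii) For $2\le d\le\sqrt n$, the best factor that can be guaranteed across all proportional demands is $\Theta\big(d\log n/\log(d\log n)\big)$. In particular, two complementary kinds of data already rule out a constant factor. None of the upper bounds depends on how much the firms differ or on how sensitive the customers are.

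## 1 Introduction

The firms that hold the most useful data for one another are often rivals. They also differ: their datasets vary in size and relevance, and their models learn at different rates. An agreement to exchange data must survive the threat that some of them leave and exchange only among themselves.

**Approximate Stability under Competition.** Tang, Song, Ray Chaudhury and Mehta [10] introduced a model of this threat. They proved that a core-stable exchange exists if all customers choose the most accurate firms. If market shares are instead proportional to an increasing function $g$ of accuracy, the core can be empty. The relevant quantity is then the least $\beta$ for which some exchange prevents every coalition from multiplying all its members' shares by more than $\beta$.

They computed this factor for identical, symmetric predictors, where full exchange is optimal, and took its values as evidence that a constant factor is attainable. For heterogeneous firms they reported experiments, in which the factor of full exchange grows with customer sensitivity. When customers are sensitive, a slight lead in accuracy wins almost the whole market. This leaves the following question:

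> *can heterogeneous competitors be held in an approximately stable exchange, however many they are and however sharply customers react to accuracy?*

### 1.1 Our Contributions

We work in the model of [10], with no symmetry assumption and no monetary transfers.

**Rank.** A predictor has rank $d$ if it is a concave nondecreasing function of $d$ weighted totals of the data received. Each firm has its own function and its own weights. Linear predictors describe, for example, the precision obtained from independent noisy signals [7]. Rank one describes a learning curve applied to an effective sample size. Higher rank allows complementary kinds of data, as in the Leontief predictors used in the experiments of [10].

**Our Findings: The Contrast between One and Several Kinds of Data.**

- Every linear market has a $2$-core, under logit demand $g(z)=e^{rz}$ with any $r>0$ and under power demand $g(z)=z^r$ with any $r\ge1$. The constant is optimal for each of these demands (Theorem 1). Under power demand with zero baseline accuracies, an explicit nonlinear eigenvector gives an exchange that no coalition holding less than half of the market can block at all (Proposition 1).

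- Every rank-one market has a $420$-core whenever $g$ is log-concave (Theorem 2). This covers all concave learning curves, together with all power and logit demands.

- For rank $2\le d\le\sqrt n$, the worst-case factor is $\Theta\big(d\log n/\log(d\log n)\big)$ (Theorem 3). The upper bound holds for every increasing $g$. At $d=2$, the lower bound $\Omega(\log n/\log\log n)$ uses only minima of two linear functions and sufficiently sensitive customers. Nearly rational markets can therefore be arbitrarily unstable, although the fully rational market has an exact core.

### 1.2 Further Related Work

**Data exchange and competition.** Core-stable data exchange without externalities is studied in [1, 2, 9]. Tsoy and Konstantinov [11] consider sharing between firms that compete in prices or quantities. Colin-Mourre, Garrido-Lucero and Loiseau [4] use power demand, with a common learning curve and identically distributed data, to design Pareto-optimal and strategyproof contracts. To our knowledge, the symmetric theorem of [10] is the only approximate-core guarantee in the literature for the present model.

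**Approximate cores.** For superadditive games with transferable utility, Bachrach et al. [3] show that the worst-case factor is asymptotically $\sqrt n$, and that it is $2$ for anonymous games. Our lower bounds use their device of averaging over a family of coalitions in which each player appears rarely. Elliott and Golub [5] connect eigenvector centrality to the core of a public-goods economy, where externalities are positive and outsiders stop contributing. Our instability certificate is in the spirit of Scarf's balanced collections [8]. One step in the proof of Theorem 2 accepts a change when its gain exceeds twice its loss, a rule familiar from streaming matching [6].

## 2 Preliminaries

The set of firms is $N=[n]$. An exchange is a matrix $\mathbf x\in[0,1]^{n\times n}$, in which $x_{ij}$ is the fraction of $j$'s data used by $i$. Firm $i$ has accuracy $P_i(\mathbf x_i)$, where $P_i$ is continuous, nonnegative and nondecreasing. We assume $P_i(\mathbf 1)>0$. Any data that a firm cannot discard is included in $P_i(\mathbf 0)$.

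Demand is given by a continuous, strictly increasing function $g:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$. Firm $i$ has *weight* $w_i=g(P_i(\mathbf x_i))$ and market share $u_i=w_i/\sum_jw_j$. As in [10], all shares equal $1/n$ if all weights vanish. We allow $g(0)>0$ in order to include logit demand.

**Definition 1 ($\beta$-core [10]).** In a *deviation*, a nonempty coalition $S$ chooses an internal exchange, its complement exchanges fully, and no data passes between the two. The deviation *$\beta$-blocks* $\mathbf x$ if it gives every $i\in S$ a share greater than $\beta u_i(\mathbf x)$. For $\beta\ge1$, an exchange is a *$\beta$-core* if no deviation $\beta$-blocks it.

**Definition 2 (Rank).** A market has *rank $d$* if every predictor can be written as
$$P_i(\mathbf x_i)=f_i(a_i^1\cdot\mathbf x_i,\dots,a_i^d\cdot\mathbf x_i),$$
where $a_i^\ell\in\mathbb R^n_{\ge0}$ and $f_i$ is continuous, concave and nondecreasing.

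Throughout, $T=N\setminus S$ and $T_k=N\setminus S_k$. For a vector $v$ we write $v(S)=\sum_{i\in S}v_i$. With $\mathbf 1^S$ the indicator vector of $S$, put
$$P_i(S)=P_i(\mathbf 1^S),\qquad W_i(S)=g(P_i(S)),\qquad Z_0=\sum_iW_i(\emptyset).$$
Rows of an exchange can be chosen independently. By continuity, the attainable weight vectors are therefore exactly those with $w_i\in[W_i(\emptyset),W_i(N)]$. In a deviation, each $i\in S$ can be given any weight in $[W_i(\emptyset),W_i(S)]$, and each $j\in T$ has weight $W_j(T)$.

We use Brouwer's theorem in the following form, obtained by applying it to $z\mapsto\operatorname{proj}_C(z+\Phi(z))$.

**Fact 1.** If $C\subset\mathbb R^m$ is nonempty, compact and convex and $\Phi:C\to\mathbb R^m$ is continuous, then some $z\in C$ satisfies $\Phi(z)\cdot(z'-z)\le0$ for all $z'\in C$.

The next lemma lets us assume positive accuracies and weights when proving our three theorems' upper bounds.

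**Lemma 1.** *If the market with predictors $P_i+\varepsilon$ has a $\beta$-core for every $\varepsilon>0$, then so does the original market.*

*Proof.* Along a sequence $\varepsilon\to0$, these cores converge to some $\mathbf x$ and their share vectors converge to some $u^*$. If $\mathbf x$ has positive total weight, then $u(\mathbf x)=u^*$. Otherwise $W_i(\emptyset)=0<W_i(N)$ for all $i$, so a small multiple of $u^*$ is an attainable weight vector. In both cases some exchange has shares $u^*$.

The shares of any fixed deviation converge to its unperturbed shares. This remains true if its total weight is zero, because all its accuracies are then zero and its shares are uniform for every $\varepsilon$. A deviation that $\beta$-blocks $u^*$ would thus $\beta$-block a perturbed core. $\square$

For lower bounds, put $z^+(S)=\min_{i\in S}P_i(S)$ and $z^-(S)=\max_{j\in T}P_j(T)$, with $z^-(N)=0$. Call a nonempty $S$ *dominant* if $z^+(S)>z^-(S)$.

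**Lemma 2.** *Suppose that $P_i(\mathbf 0)=0$ for all $i$, and that each firm belongs to at most $s$ of the dominant coalitions $S_1,\dots,S_m$. Let $\beta<m/s$, and choose $\gamma\ge1$ with $\beta(s/m+n/\gamma)<1$. If $g(z^+(S_k))\ge\gamma\, g(z^-(S_k))$ for all $k$, then there is no $\beta$-core. This condition holds under power or logit demand for all large $r$.*

*Proof.* Given shares $u$, averaging yields $S=S_k$ with $u(S)\le s/m$. Let $L=g(z^+(S))$. Give each $i\in S$ the weight $L\max\{u_i,1/\gamma\}$, which lies in $[g(0),W_i(S)]$. Every outsider has weight at most $L/\gamma$. The total weight is at most $L(s/m+n/\gamma)<L/\beta$, so this deviation $\beta$-blocks. $\square$

## 3 Linear Market

**Definition 3 (Linear market).** A market is *linear* if $P_i(\mathbf x_i)=b_i+\sum_ja_{ij}x_{ij}$ with all $a_{ij},b_i\ge0$.

**Example 1 (Two firms).** Let $g(z)=z$, $P_1=1+x_{12}$ and $P_2=1+Mx_{21}$. Firm 1 has share $2/(M+3)$ under full exchange, and share $1/2$ if it leaves. Without symmetry, full exchange thus has no bounded guarantee.

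**Theorem 1.** *Let $g(z)=z^r$ with $r\ge1$, or $g(z)=e^{rz}$ with $r>0$. Every linear market has a $2$-core. For each such $g$ and each $\beta<2$, some linear market has no $\beta$-core.*

**One matrix for all deviations.** Let $A=(a_{ij})$ and define
$$B=\tfrac12\big(A+\operatorname{diag}(P_i(N)+b_i)\big).$$
When $b=0$, this is half the signless Laplacian of the data network. It records the accuracies on both sides of every split of the market.

**Lemma 3.** *The $i$-th entry of $B(\mathbf 1^S-\mathbf 1^T)$ is $P_i(S)$ for $i\in S$ and $-P_i(T)$ for $i\in T$. Also, $(B\mathbf 1^S)_i\ge P_i(S)$ for $i\in S$.*

*Proof.* For $i\in S$ we have $(B\mathbf 1^S)_i=\frac12(P_i(N)+P_i(S))$ and $(B\mathbf 1^T)_i=\frac12(P_i(N)-P_i(S))$. For $i\in T$, interchange $S$ and $T$. $\square$

**From accuracies to weights.** Put $\psi(s)=r(s^{1/r}-1)$ for power demand and $\psi(s)=\ln s$ for logit demand. In both cases $\psi$ is concave, strictly increasing and unbounded above, $\psi(1)=0$, and
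$$g'(q)(z-q)=g(q)\,\psi\big(g(z)/g(q)\big).$$
Here $q>0$ for power demand and $q\in\mathbb R$ for logit demand. Given reference accuracies $q_i$ in this range and a number $\lambda\ge0$, define
$$\omega_i=g(q_i),\qquad y_i=g'(q_i),\qquad E_i=(y^\top B)_i-y_iq_i-\lambda\omega_i .$$
Multiply the relations of Lemma 3 by $y_i$ and sum them. For every $S$ this gives
$$\sum_{i\in S}\omega_i\psi\Big(\frac{W_i(S)}{\omega_i}\Big)-\sum_{j\in T}\omega_j\psi\Big(\frac{W_j(T)}{\omega_j}\Big)=\lambda\big(\omega(S)-\omega(T)\big)+E(S)-E(T),\tag{1}$$
$$\sum_{i\in S}\omega_i\psi\Big(\frac{W_i(S)}{\omega_i}\Big)\le\lambda\,\omega(S)+E(S).\tag{2}$$

**Construction of the core.** The idea is clearest when every share vector is attainable.

**Proposition 1.** *Let $b=0$ and $g(z)=z^r$ with $r\ge1$. The equations*
$$q_i^r=\sum_jB_{ji}\,q_j^{r-1}\qquad(i\in N)$$
*have a unique positive solution, and some exchange has shares proportional to $q_i^r$. Any coalition that $1$-blocks this exchange holds at least half of its market.*

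*Proof.* The map $q\mapsto\big((\sum_jB_{ji}q_j^{r-1})^{1/r}\big)_i$ preserves positivity, is monotone, and is homogeneous of degree $1-1/r$. It is therefore a contraction with factor $1-1/r$ in the complete metric $\max_i|\ln q_i-\ln q_i'|$, and iterating it converges to the unique solution. A small multiple of $\omega$ is attainable. With $\lambda=0$ we have $E=0$.

Let $S$ block with weights $w'$, and put $s=w'(N)/\omega(N)$. If $s>0$, then $W_i(S)>s\omega_i$ on $S$ and $w'(T)<s\omega(T)$. By (2), $\psi(s)<0$. By (1) and Jensen's inequality, $0>\psi(s)(\omega(S)-\omega(T))$. Hence $\omega(S)>\omega(T)$.

If $s=0$, all outsiders have weight zero. Then (1) gives $0\ge\psi(0)(\omega(S)-\omega(T))$, so $\omega(S)\ge\omega(T)$. $\square$

A coalition holding half of the market cannot more than double its share, so this exchange is a $2$-core.

In general the weights $\omega$ may be unattainable even after scaling. A firm with valuable data may learn too little to reach its target, and a firm with a large baseline may exceed its target without receiving any data. Appendix A chooses $\lambda$ so that these two errors offset each other. It also proves tightness.

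## 4 Rank-One Market

We now let each firm have its own concave learning curve, so that $P_i=f_i(a_i\cdot\mathbf x_i)$.

**Theorem 2.** *If $\ln g$ is concave on $(0,\infty)$, every rank-one market has a $420$-core.*

Identity (1) is no longer available. We instead show that an unstable market contains a distribution over coalitions under which each firm is rarely a member, and is usually weak when it is left out. This holds for all predictors.

**Lemma 4 (Certificate of instability).** *Suppose that all $W_i(\emptyset)>0$ and that there is no $\beta$-core, where $\beta\ge2$. Put $c=4/\beta$. There are numbers $p_i>0$ and finitely many nonempty coalitions $S_k$, with levels $L_k>0$ and probabilities $\mu_k>0$ summing to one, such that*
$$W_i(S_k)>p_iL_k\quad(i\in S_k),\qquad\sum_k\mu_k\xi_{ik}\le c\quad(i\in N).\tag{3}$$
*Here $\xi_{ik}=1$ for $i\in S_k$, and $\xi_{ik}=W_i(T_k)/(p_iL_k)$ for $i\in T_k$.*

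*Proof.* For $\pi$ in the probability simplex, put $p_i=\pi_i/2+1/(2n)$. Let $w_i$ be the point of $[W_i(\emptyset),W_i(N)]$ nearest to $p_iZ_0$. Then $w(N)\le2Z_0$.

Some $S$ $\beta$-blocks $w$ with weights $w'$. Set $L=\beta w'(N)/2\ge Z_0$. For $i\in S$,
$$w_i'>Lw_i/Z_0\ge w_i .$$
Thus $w_i<W_i(N)$, which forces $w_i\ge p_iZ_0$. Hence $W_i(S)\ge w_i'>p_iL$. The vector $\xi$ associated with $(S,L,p)$ satisfies
$$\pi\cdot\xi\le2p\cdot\xi<2w'(N)/L=c .$$

For fixed $(S,L)$, the inequalities $W_i(S)>p_iL$ and $\pi\cdot\xi<c$ persist in a neighborhood of $\pi$. Cover the simplex by finitely many such neighborhoods, and take a continuous partition of unity $\mu_k(\pi)$ subordinate to them. The map $\Phi_i(\pi)=\sum_k\mu_k(\pi)\xi_{ik}(\pi)$ is continuous, and $\pi\cdot\Phi(\pi)<c$. Fact 1 gives $\pi$ with $\max_i\Phi_i(\pi)\le\pi\cdot\Phi(\pi)$. Keep the indices with $\mu_k(\pi)>0$. $\square$

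**Ruling out a certificate.** Order the coalitions by decreasing level. A firm loses little data when it joins an early coalition, and usually loses more when a later coalition excludes it. On average, its data suppliers must therefore belong to the coalitions that it misses, while retaining most of its memberships. Passing repeatedly from a firm to a suitable supplier leads to a firm that belongs to a constant fraction of the coalitions, contradicting (3). The full proof is in Appendix B.

## 5 Higher-Rank Market

**Definition 4 (Worst-case factor).** Let $\beta^*(n,d)$ be the infimum of those $\beta\ge1$ such that every rank-$d$ market with at most $n$ firms, under every demand $g$, has a $\beta$-core.

**Example 2 (Pairs).** For $d\ge3$, let the firms be the two-element sets $I\subset[d]$, with
$$P_I=\min_{e\notin I}\sum_{k\in I}x_{I,\{k,e\}} .$$
Consider the coalition $S_e=\{I:e\in I\}$. Its members reach accuracy at least $1$, and its outsiders have accuracy $0$. Each firm lies in two of these $d$ coalitions. By Lemma 2, $\beta^*(n,d)\ge d/2$ whenever $d\le\sqrt n$. This bound is trivial for $d=2$.

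**Theorem 3.**

*(i) Let $h$ be a positive integer with $(10d)^h\,h!>2n$. Every rank-$d$ market with at most $n$ firms has a $320dh$-core, for every $g$.*

*(ii) For integers $d\ge2$ and $J\ge1$, there is a market with at most $(dJ)^{10J}$ firms in which every predictor is a minimum of $d$ nonnegative linear functions, with the following property. For each $\beta<(d-1)J/5$, it has no $\beta$-core under power or logit demand once $r$ is large enough.*

*Consequently, uniformly for $2\le d\le\sqrt n$,*
$$\beta^*(n,d)=\Theta\Big(\frac{d\log n}{\log(d\log n)}\Big).$$

**Separating members from outsiders.** The upper bound uses the rank only through the following lemma.

**Lemma 5.** *Let $P_i$ have rank $d$, and let $\mathcal K$ be a nonempty family of subsets of $N$. There is $\nu\in\mathbb R^n_{\ge0}$ such that*

- *$\nu(N\setminus S')\le d$ for all $S'\in\mathcal K$, and*
- *$\nu(S)\ge1$ whenever $P_i(N\setminus S)<\min_{S'\in\mathcal K}P_i(S')$.*

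*Proof.* Let $\rho_\ell=\max_{S'\in\mathcal K}a_i^\ell(N\setminus S')$, attained at $S'_\ell$. Set $\nu=\sum_\ell a_i^\ell/\rho_\ell$, replacing any term with $\rho_\ell=0$ by the indicator of the support of $a_i^\ell$. The first property is immediate.

Suppose $\nu(S)<1$. Then $a_i^\ell(S)=\alpha_\ell\rho_\ell$ for numbers $\alpha_\ell\ge0$ with $\sum_\ell\alpha_\ell<1$. By concavity and monotonicity, the bundle
$$\mathbf z=\sum_\ell\alpha_\ell\mathbf 1^{S'_\ell}+\Big(1-\sum_\ell\alpha_\ell\Big)\mathbf 1$$
satisfies $P_i(\mathbf z)\ge\min_{S'\in\mathcal K}P_i(S')$. For every $\ell$,
$$a_i^\ell\cdot\mathbf z\le a_i^\ell(N)-\alpha_\ell\rho_\ell=a_i^\ell(N\setminus S).$$
Therefore $P_i(N\setminus S)\ge P_i(\mathbf z)$, which proves the second property. $\square$

*Proof sketch of Theorem 3.* Sample $8h$ coalitions from a certificate, in order of decreasing level. Using Lemma 5 to pass from firms to suppliers, we find a firm in $h$ of them with probability at least $1/2$. A fixed firm achieves this with probability at most $1/((10d)^hh!)$, which gives (i). For (ii), we create a firm for each membership pattern that such a search can reach, while allowing the patterns to grow only slowly. Appendix C contains both proofs.

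**The role of concavity.** Let the firms be the pairs $I\subset[m]$, $m\ge3$, with $P_I=\max_{k\in I}\sum_{I'\ni k,\,I'\ne I}x_{I,I'}$. Members of $S_e$ reach $m-2$ and outsiders reach $m-3$. By Lemma 2, a *maximum* of two linear functions can force a factor $\Omega(\sqrt n)$. For a *minimum* of two, the worst case is $\Theta(\log n/\log\log n)$.

**Scope of the results.** The constants $420$ and $320$ are not optimized. Apart from Proposition 1, our existence proofs give no efficient algorithm, and the exchanges they produce may withhold much of the data. For rank one with $g$ not log-concave, we know only that the worst-case factor is asymptotically between $2$ and $O(\log n/\log\log n)$.

## A Omitted Proofs in Section 3

We prove Theorem 1. For existence, Lemma 1 lets us assume $b_i>0$ for all $i$. In addition to $\omega,y,E$, define
$$K_i=\max\{W_i(\emptyset)-\omega_i,\,0\},\qquad H=\min\{E(N)-\lambda K(N),\ \omega(N)-K(N)\}.$$

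### Step 1: Choosing the reference accuracies

We find $\lambda\ge0$ and $q_i\le P_i(N)$ such that
$$E_i\ge0,\qquad E_i=0\ \text{ whenever }q_i<P_i(N),\qquad H=0.\tag{4}$$

Fix $\Lambda>\psi\big(2\sum_iW_i(N)/Z_0\big)$, and note that $\Lambda>0$. Choose $\underline q<\min_ib_i$, positive in the power case, such that $\psi(W_i(\emptyset)/g(\underline q))>\Lambda$ for all $i$. Apply Fact 1 to the map $(q,\lambda)\mapsto(E,H)$ on the box $\prod_i[\underline q,P_i(N)]\times[0,\Lambda]$. At the resulting point, a component can be negative only at the lower end of its interval, and positive only at the upper end.

Since $B$ is nonnegative and $B_{ii}\ge b_i$,
$$E_i\ge\omega_i\big(\psi(W_i(\emptyset)/\omega_i)-\lambda\big).\tag{5}$$
The right side is positive at $q_i=\underline q$. This proves the first two conditions in (4).

Suppose $H<0$, so that $\lambda=0$. If $K_i>0$, then (5) gives $E_i>0$. Then $q_i=P_i(N)$, which contradicts $K_i>0$. Hence $K=0$ and $H\ge0$, a contradiction.

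Suppose $H>0$, so that $\lambda=\Lambda$. Then $2\omega(N)\ge\omega(N)+K(N)\ge Z_0$. Equation (1) with $S=N$ and Jensen's inequality give
$$E(N)\le\omega(N)\Big(\psi\Big(\frac{\sum_iW_i(N)}{\omega(N)}\Big)-\Lambda\Big)<0,$$
again a contradiction. Thus (4) holds.

### Step 2: Excluding a blocking coalition

The weights $w_i=\omega_i+K_i$ are attainable. Suppose that $S$ $2$-blocks them with weights $w'$. Put
$$s=2w'(N)/w(N),\qquad\Delta=\omega(T)-\omega(S).$$
Then $W_i(S)\ge w_i'>sw_i\ge s\omega_i$ for $i\in S$. It follows that
$$K(T)\le w'(T)<s\big(w(N)/2-w(S)\big)=\tfrac s2\big(\Delta+K(T)-K(S)\big).\tag{6}$$
Since $H=0$, we have $w(N)/2\le\omega(N)$, so (6) also gives $w'(T)<s\,\omega(T)$. By Jensen's inequality, the second sum in (1) is at most $\psi(s)\omega(T)$. The first sum exceeds $\psi(s)\omega(S)$. Therefore
$$(\lambda-\psi(s))\Delta<E(S)-E(T).\tag{7}$$

**Case I: $s\ge1$.** Each $i\in S$ has $\omega_i<W_i(N)$, so $E(S)=0$. By (2), $0\le\psi(s)<\lambda$. By (6), $\Delta>-K(N)$. Hence
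$$(\lambda-\psi(s))\Delta\ge-\lambda K(N)\ge-E(N)=E(S)-E(T),$$
contradicting (7).

**Case II: $s<1$.** Now (6) gives $\Delta>K(N)$. In particular $\omega(N)>K(N)$, so $H=0$ forces $E(N)=\lambda K(N)$. Since $\psi(s)<0$,
$$(\lambda-\psi(s))\Delta\ge\lambda K(N)=E(N)\ge E(S)-E(T),$$
contradicting (7). Any exchange with weights $w$ is thus a $2$-core.

### Step 3: Tightness

Fix $\beta<2$, and choose an integer $t\ge1$ with $\beta<(2t+1)/(t+1)$. Let the firms be the $(t+1)$-element subsets $I$ of $[2t+1]$, and set
$$P_I=M\sum_{I':\,I\cup I'=[2t+1]}x_{I,I'} .$$
Consider $S_e=\{I:e\in I\}$. Two outsiders both omit $e$, so all outsiders have accuracy $0$. A member $I$ can use the data of the member $([2t+1]\setminus I)\cup\{e\}$, so it reaches at least $M$.

Each firm lies in $t+1$ of these $2t+1$ coalitions. For any $\gamma$, we have $g(M)\ge\gamma g(0)$ once $M$ is large. Lemma 2 then rules out a $\beta$-core. $\square$

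## B Omitted Proofs in Section 4

We prove Theorem 2. By Lemma 1 we may assume that all accuracies are positive. Suppose there is no $420$-core, and take a certificate (3) with $c=1/105$. Let $S_0$ be a coalition of the largest level $L_0$.

### Step 1: Grouping the levels

For integers $v\ge1$, *class $v$* consists of the indices $k$ with $v-1\le\ln(L_0/L_k)<v$. Call the class *heavy* if its probability is at least $2ce^{1-v/2}$. The other classes have total probability at most $2ce/(\sqrt e-1)<9c$.

Fix $i\in S_0$. We have $a_i(N)>0$, since otherwise $W_i$ is constant and $\xi_{ik}\ge1$ for every $k$. For $0\le z\le a_i(N)$, define
$$D(z)=\ln W_i(N)-\ln g\big(f_i(a_i(N)-z)\big).$$
This function is continuous, convex and nondecreasing, with $D(0)=0$. Put $\delta=\ln\big(W_i(N)/(p_iL_0)\big)>0$ and
$$\rho_i(v)=\max\{z\in[0,a_i(N)]:D(z)\le\delta+v\}.$$
These numbers are positive and nondecreasing in $v$. For $k$ in class $v$, we claim:

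- (a) If $i\in S_k$, then $a_i(T_k)\le\rho_i(v)$.
- (b) If $i\in T_k$ and $\xi_{ik}\le e^{v/2-1}$, then $a_i(S_k)\ge\rho_i(v)/2$.

For (a), condition (3) gives $D(a_i(T_k))<\delta+v$. For (b), convexity gives
$$D(a_i(S_k))=\delta+\ln\frac{L_0}{L_k}-\ln\xi_{ik}\ge\delta+\frac v2>\frac{\delta+v}2\ge D\Big(\frac{\rho_i(v)}2\Big).$$
By (3) and Markov's inequality, the indices with $\xi_{ik}>e^{v/2-1}$ carry at most half the probability of a heavy class $v$.

### Step 2: Placing the coalitions on a line

Build an interval $[0,\Theta]$ from consecutive segments, and attach a random coalition $\mathcal S_t$ to each time $t$.

- The first segment has length $3c$. On it, $\mathcal S_t=S_0$ and $v(t)=1$.
- The heavy classes follow in increasing order, each with length equal to its probability. On the segment of class $v$, set $v(t)=v$ and draw $\mathcal S_t$ from $\mu$ conditioned on that class.

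Then $\Theta\ge1-6c=99c$. Define
$$\phi_i(t)=\Pr[i\in\mathcal S_t],\qquad G_{ij}(t)=\Pr[j\in\mathcal S_t,\ i\notin\mathcal S_t],\qquad F_i(\tau)=\int_0^\tau\phi_i(t)\,dt .$$
By (3), $F_i(\Theta)\le4c$ for all $i$, and $F_i(\Theta)\le c$ for $i\notin S_0$. For $i\in S_0$, statements (a) and (b) give
$$\sum_ja_{ij}\big(G_{ij}(t)-2G_{ji}(t)\big)\ge\rho_i(v(t))\Big(\frac{1/2-\phi_i(t)}2-2\phi_i(t)\Big)=\frac52\,\rho_i(v(t))\Big(\frac1{10}-\phi_i(t)\Big).\tag{8}$$
On the first segment, where $\phi_i=1$, this follows from (a) alone.

### Step 3: An extremal firm

Put $\eta=1/11$ and $Q_i(\tau)=\eta\tau-F_i(\tau)$. Note that $Q_i(\Theta)\ge5c$ for all $i$. Call a pair $(i,\tau)$ *admissible* if $Q_i(\tau)=\max_{s\le\tau}Q_i(s)$, that is, if
$$\int_s^\tau(\eta-\phi_i(t))\,dt\ge0\qquad\text{for all }0\le s\le\tau.\tag{9}$$
The admissible pairs form a nonempty compact set. Choose one, $(i,\tau)$, that maximizes
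$$\Psi(i,\tau)=F_i(\tau)-\tfrac12\eta\tau=\tfrac12\big(F_i(\tau)-Q_i(\tau)\big).$$

For any $i_0\in S_0$, the function $Q_{i_0}$ is negative on $(0,3c]$. Its first return to zero gives an admissible pair with $\Psi\ge3c/2$. Our maximizer therefore satisfies $i\in S_0$, $\tau>0$ and $\eta\tau\le5c$.

On $[0,\tau]$, the function $\rho_i(v(t))$ is a positive nondecreasing step function. Up to endpoints, it is thus a nonnegative combination of indicators of intervals $[s,\tau]$. By (9) and $\eta<1/10$, the right side of (8) has positive integral over $[0,\tau]$. So some firm $j$ satisfies $Y>2X$, where
$$Y=\int_0^\tau G_{ij}(t)\,dt,\qquad X=\int_0^\tau G_{ji}(t)\,dt .$$

Since $\phi_j=\phi_i+G_{ij}-G_{ji}$, we have $\Psi(j,\tau)=\Psi(i,\tau)+Y-X$. The same identity and (9) give
$$Q^*:=\max_{s\le\tau}Q_j(s)\le Q_j(\tau)+Y .$$
Also $Q^*\le\eta\tau\le5c\le Q_j(\Theta)$, so there is a first time $\tau'\ge\tau$ with $Q_j(\tau')=Q^*$. The pair $(j,\tau')$ is admissible, and
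$$\Psi(j,\tau')=\tfrac12\big(F_j(\tau')-Q^*\big)\ge\Psi(j,\tau)-\tfrac Y2=\Psi(i,\tau)+\tfrac Y2-X>\Psi(i,\tau).$$
This contradicts maximality. $\square$

## C Omitted Proofs in Section 5

### Step 1: The upper bound

By Lemma 1 we may assume that all weights are positive. Suppose there is no $320dh$-core, and take a certificate (3) with $c=1/(80dh)$.

Arrange its coalitions on $[0,1)$ in order of nonincreasing level, giving index $k$ a half-open interval of length $\mu_k$. Write $S(t)$, $L(t)$ and $\xi_i(t)$ for the data at time $t$. Divide $[0,1)$ into $8h$ half-open windows of length $10dc$. Independently, choose a uniform point $t_v$ in each window $v$.

Let $m_v$ be $h/c$ times Lebesgue measure on the first $v$ windows, plus unit atoms at $t_1,\dots,t_v$. Define the scores
$$\sigma_i(v)=m_v\{t:i\in S(t)\},\qquad\sigma(v)=\max_i\sigma_i(v).$$
Scores are nondecreasing in $v$. By (3), the Lebesgue part of any score is at most $h$.

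**Claim.** *Given $t_1,\dots,t_{v-1}$ with $\sigma(v-1)<2h$, we have $\sigma(v)\ge\sigma(v-1)+\frac12$ with probability at least $\frac12$.*

*Proof.* If $\sigma(v-1)=0$, any member of $S(t_v)$ gives the required increase. Otherwise let $i$ attain $\sigma(v-1)$. Apply Lemma 5 to the family $\mathcal K$ of coalitions that contain $i$ and occur before window $v$, obtaining $\nu$. Define
$$X_j=m_{v-1}\{t:i\in S(t),\ j\notin S(t)\},\qquad Y_j=\frac hc\,\big|\{t\text{ in window }v:j\in S(t)\}\big|.$$
Lemma 5 gives $\sum_j\nu_jX_j\le d\,\sigma(v-1)\le2dh$. Also,
$$\sigma_j(v)\ge\sigma(v-1)-X_j+Y_j+\mathbf 1[j\in S(t_v)].\tag{10}$$

If $Y_j\ge X_j+\frac12$ for some $j$, the increase is certain. Otherwise $Y_j\le2X_j$ on the set $R=\{j:X_j>\frac12\}$, and hence
$$\int_{\text{window }v}\nu(S(t)\cap R)\,dt=\frac ch\sum_{j\in R}\nu_jY_j\le4dc .$$
So $\nu(S(t)\cap R)\ge1$ on a part of the window of measure at most $4dc$. By (3), $\xi_i(t)\ge1$ on a set of measure at most $c$. At least half of the window avoids both sets.

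For a time $t$ that avoids both, $i\notin S(t)$. The ordering of the levels and (3) give
$$W_i(N\setminus S(t))<p_iL(t)<W_i(S')\qquad\text{for all }S'\in\mathcal K .$$
Since $g$ is increasing, Lemma 5 yields $\nu(S(t))\ge1$. Therefore $S(t)$ contains some $j\notin R$. If $t_v=t$, then (10) gives the increase. $\square$

Call step $v$ successful if $\sigma$ increases by at least $\frac12$ or is already at least $2h$. By the claim, the number of successes stochastically dominates $\operatorname{Bin}(8h,\frac12)$. So with probability at least $\frac12$ there are at least $4h$ successes, and then $\sigma(8h)\ge2h$. In that event some firm belongs to $S(t_v)$ for at least $h$ values of $v$.

For a fixed firm, these $8h$ membership events are independent, and their probabilities sum to at most $8hc=1/(10d)$. The probability that at least $h$ of them occur is at most $(10d)^{-h}/h!$. A union bound over firms gives $(10d)^hh!\le2n$, a contradiction. This proves part (i).

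### Step 2: The lower bound

**The firms.** Let $\mathcal E=[J]\times[d-1]\times[J]$. The element $(v,\ell,j)$ lies in *block* $v$. For $I\subseteq\mathcal E$, let $I_{\le v}$ be its part in the first $v$ blocks. A *type* is a set $I$ of one of two kinds:

- $I$ is *ordinary* if $|I_{\le v}|<4J+v$ for all $v\in[J]$. All blocks are then *open* for $I$.
- $I$ is *full at $v^*$* if $I=I_{\le v^*}$, $|I|=4J+v^*$, and $|I_{\le v}|<4J+v$ for all $v<v^*$. The blocks $v<v^*$ are then open for $I$.

Create two firms of each type, called twins. Types have at most $5J$ elements, so the number of firms is at most
$$2(|\mathcal E|+1)^{5J}\le2(dJ^2)^{5J}\le(dJ)^{10J}.$$

**The predictors.** Put $\varepsilon_v=(4(d-1)J)^v$ and $\kappa=2\varepsilon_J$. The accuracy of a firm of type $I$ is the minimum of $d$ linear functions. Below, a coefficient placed on a type goes to one fixed firm of that type, and repeated coefficients add.

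*Function $d$.* For every open block $v$ and every $e\notin I$ in that block, place $2\varepsilon_v$ on $I_{\le v}\cup\{e\}$. This set is ordinary or full at $v$.

*Function $\ell<d$.* If $I$ is ordinary, place nothing yet. If $I$ is full at $v^*$, then for every $k\in I$ and $j\in[J]$ place $2\kappa/|I|$ on each of the following:

- the set $(I\setminus\{k\})\cup\{(v^*,\ell,j)\}$, provided $(v^*,\ell,j)\notin I$;
- the set $(I\setminus\{k\})\cup\{(v,\ell,j):v>v^*\}$.

The first set is full at $v^*$. The second is ordinary, since it has $4J+v-1$ elements in the first $v$ blocks for every $v\ge v^*$.

Finally, fix a large $M>\kappa$, common to all firms. Add nonnegative coefficients on each firm's twin so that the coefficients of function $d$ total $M$ and those of every other function total $M+\kappa$.

**The dominant coalitions.** For $e=(v,\ell,j)$, let $S_e$ consist of the firms whose types contain $e$. It is nonempty because $\{e\}$ is ordinary, and it never separates twins.

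Consider a member of $S_e$, of type $I$. In function $d$, all targets arising from blocks $v'\ge v$ contain $e$. So the member loses at most
$$\sum_{v'<v}2(d-1)J\,\varepsilon_{v'}\le\varepsilon_v .$$
In any other function, it loses only coefficients with $k=e$, which total at most $2J\cdot2\kappa/|I|\le\kappa$. Its accuracy within $S_e$ is therefore at least $M-\varepsilon_v$.

Consider an outsider, of type $I$. If block $v$ is open for $I$, it loses at least $2\varepsilon_v$ in function $d$. Otherwise $I$ is full at some $v^*\le v$. Then for each $k\in I$, one of the corresponding targets of function $\ell$ contains $e$, so it loses at least $2\kappa$ in that function. In both cases its accuracy is at most $M-2\varepsilon_v$.

All $(d-1)J^2$ coalitions $S_e$ are thus dominant, and each firm lies in at most $5J$ of them. Lemma 2 proves part (ii).

### Step 3: Conclusion

Let $2\le d\le\sqrt n$, and put $\chi=\ln n/\ln(d\ln n)$. Then $1\le\chi\le\ln n$.

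Take $h=\lceil2\chi\rceil\le3\chi$. Since $\ln z\le\sqrt z$, we have $dh\ge\sqrt{d\ln n}$, and so
$$(10d)^hh!\ge(3dh)^h\ge3n .$$
Part (i) gives $\beta^*(n,d)\le960\,d\chi$.

If $\chi\ge10$, take $J=\lfloor\chi/10\rfloor\ge\chi/20$. Then $(dJ)^{10J}\le(d\ln n)^{\chi}=n$, and part (ii) gives $\beta^*(n,d)\ge d\chi/200$. If $\chi<10$, Example 2 gives $\beta^*(n,d)\ge d/2\ge d\chi/20$. This completes the proof of Theorem 3. $\square$
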